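# THE ORDER OF OPTIMALITY CONDITIONS FOR A QUADRATIC WITH SEVERAL QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how flat a strict local minimizer of a quadratic in $n$ variables can be under $m$ quadratic constraints. For $1\le m\le n$, the objective always satisfies a growth condition of order at most $2(6n/m)^m$, without convexity or a constraint qualification. For $m\ge2$ and $n\ge50m$, we construct problems with $m$ ellipsoidal constraints, independent constraint gradients and positive multipliers in which no order below $(n/100m)^m$ is valid. Thus, for fixed $m\ge2$, optimality conditions of order $\Theta(n^m)$ suffice and are needed in the worst case. For the subproblem with two trust regions the order is $\Theta(n^2)$. We also show that, for fixed $k\ge3$, the worst exponent in a local error bound for $k$ quadratic inequalities is $\Theta(n^{k-1})$.

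**Key words.** trust region subproblem, quadratic constraint, higher order optimality condition, error bound, Łojasiewicz exponent, matrix pencil

**AMS subject classifications.** 90C20, 90C46, 14P10

## 1. Introduction

Trust region methods for constrained optimization lead to problems of the form

$$\min\{q(x):\ c_1(x)\le0,\dots,c_m(x)\le0,\ x\in\mathbb R^n\},\tag{1.1}$$

where $q$ and the $c_i$ are quadratic functions. One ellipsoid gives the classical trust region subproblem. Two give the subproblem of Celis, Dennis, and Tapia [7], or CDT problem.

Peng and Yuan [21] studied (1.1) with two general constraints. They proved that, at a global minimizer with independent constraint gradients, the Hessian of the Lagrangian has at most one negative eigenvalue. They observed that this condition is not sufficient, and asked for sufficient conditions weaker than the standard second order one.

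The second order sufficient condition yields the case $r=2$ of the growth condition

$$q(x)-q(x^*)\ge\kappa\|x-x^*\|^r\quad\text{for all feasible }x\text{ near }x^*,\tag{1.2}$$

where $\kappa>0$. Larger $r$ gives weaker sufficient conditions. We ask at which order they become necessary as well. Let $p(n,m)$ be the infimum of the $r$ such that every strict local minimizer of every problem (1.1) satisfies (1.2).

The question is part of a broader one on error bounds. Given quadratics $f_1,\dots,f_k$ and a polyhedron $\Omega$, put

$$\varphi=\max\{0,f_1,\dots,f_l,|f_{l+1}|,\dots,|f_k|\},\qquad S=\{x\in\Omega:\varphi(x)=0\}.\tag{1.3}$$

One asks for which $r$ the inequality $\operatorname{dist}(x,S)^r\le C\varphi(x)$ holds on compact subsets of $\Omega$.

Several special cases have answers independent of $n$. Luo and Sturm [18] obtained $r=2$ for one quadratic, and Wang and Pang [24] obtained $r\le2^k$ for convex quadratic inequalities. Jiang and Li [13] obtained order four for the solution set of the trust region subproblem. Wang, Song, and Xia [23] showed that the second order sufficient condition holds at local nonglobal minimizers of the generalized trust region subproblem.

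For general systems, the bounds known to us are at least exponential in $n$, even when $k$ is fixed. See Kollár [14] for isolated solutions, and Kurdyka and Spodzieja [16], Li, Mordukhovich, and Pham [17], and Basu and Mohammad-Nezhad [2] for arbitrary solution sets.

We prove that the error bound always holds with the exponent

$$N(n,k)=\max_{1\le j\le\min(k,n)}2^j\binom{n-1}{j-1},\tag{1.4}$$

and that this has the correct order in $n$ for every fixed $k\ge3$. For (1.1) the result is

$$\Big(\frac{n}{100m}\Big)^m\le p(n,m)\le N(n,m+1)\le2\Big(\frac{6n}{m}\Big)^m\qquad(m\ge2,\ n\ge50m).\tag{1.5}$$

The examples for the lower bound have ellipsoidal constraints, independent constraint gradients and positive multipliers. The Hessian of their Lagrangian has exactly one negative eigenvalue. So the single negative eigenvalue permitted by the condition of [21] is compatible with degeneracy of order $n^2$ at a local minimizer of the CDT problem.

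Other properties of few quadratics are known to be polynomial in $n$. Barvinok [1], Grigoriev and Pasechnik [9], and Bienstock [4] gave polynomial time algorithms, and their work suggests some exponent $n^{O(k)}$ for isolated solutions. Degtyarev, Itenberg, and Kharlamov [8] showed that an intersection of three real quadrics can have a quadratic number of components. Nie and Ranestad [20] showed that a generic problem with $m$ active constraints has $2^m\binom nm$ complex Kuhn–Tucker points. By (1.5), this number is attained, up to a factor $C^m$, as the order of a single real local minimizer.

Section 2 collects the known results that we use. Section 3 uses matrix pencils to construct functions of the multipliers that are very flat along a curve. Section 4 proves the error bound, derives the optimality conditions, and turns the functions of section 3 into examples. Some remarks follow in section 5.

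## 2. Some known results

THEOREM 2.1 (curve selection; see [5]). *Let $A\subset\mathbb R^n$ be semialgebraic and let $a$ lie in its closure. Then there is an arc $a(t)$, real analytic at $t=0$, with $a(0)=a$ and $a(t)\in A$ for small $t>0$.*

THEOREM 2.2 (see Benoist [3] and Nie [19]). *Let $1\le j\le\ell+1$. There is an irreducible polynomial $\operatorname{Disc}$ in the coefficients of $j$ quadratic forms in $\ell+1$ variables which vanishes exactly when the forms have a common nonzero complex zero at which their gradients are linearly dependent. It is homogeneous of degree $2^{j-1}\binom{\ell+1}{j}$ in the coefficients of each form.*

For $j=\ell+1$ this polynomial is the resultant.

THEOREM 2.3 (matrix Fejér–Riesz theorem; see [22]). *Let $H(\nu)$ be a matrix polynomial which is Hermitian positive semidefinite for real $\nu$, with $\det H\not\equiv0$. Then $H(\nu)=U(\nu)^*U(\nu)$ for real $\nu$, where $U$ is a square matrix polynomial that is invertible for $\operatorname{Im}\nu>0$.*

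We also use a classical fact. If a real rational function of $\tau$ is finite at infinity and has nonnegative imaginary part in the upper half-plane, then it has the form

$$c-\sum_l\frac{\omega_l}{\tau-\tau_l},\qquad \omega_l>0,\quad c,\tau_l\in\mathbb R.\tag{2.1}$$

## 3. Dual functions and matrix pencils

In this section $\lambda\in\mathbb R^m$ is close to $\lambda^*=(1,\dots,1)^T$. We write $a\asymp b$ if $a/b$ has a finite positive limit at the point under consideration.

A function $r(\lambda)$ is called *representable with size $s$* if

$$r(\lambda)=\min_{z\in\mathbb R^s}F(z,\lambda)$$

near $\lambda^*$, where $F$ is quadratic in $z$ and affine in $\lambda$, and $\nabla_z^2F$ is positive definite at $\lambda^*$. Thus $r$ is the dual function of a strictly convex Lagrangian. Affine functions have size zero. Positive combinations of representable functions are representable, and the sizes add.

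Let $F^h(v,z,\lambda)$ be the quadratic form in $(v,z)$ with $F^h(1,z,\lambda)=F(z,\lambda)$. Completing the square gives

$$F^h(v,z,\lambda)=v^2r(\lambda)+\|z-v\zeta(\lambda)\|^2_{B(\lambda)},\tag{3.1}$$

where $\|z\|_B^2=z^TBz$, the matrix $B(\lambda)$ is positive definite, and $\zeta$ is analytic.

Let $\mathcal R_d$ be the set of functions of two real variables of the form

$$R(X,Y)=c-b^*(A+XP+YQ)^{-1}b.\tag{3.2}$$

Here $c\in\mathbb R$, $b\in\mathbb C^{2d}$, $A$ is Hermitian, $P$ and $Q$ are complementary orthogonal projections of rank $d$, and $A+I$ is positive definite. This set is closed under adding constants and multiplying by positive numbers.

LEMMA 3.1. *Let $R\in\mathcal R_d$, and let $X(\lambda)$ be representable with size at most two and $X(\lambda^*)=1$. Then $R(X(\lambda),\lambda_j)$ is representable with size at most $8d$.*

*Proof.* Near $(1,1)$ we have

$$R(X,Y)=\min_{z\in\mathbb C^{2d}}\{c-2\operatorname{Re}b^*z+z^*Az+X\|Pz\|^2+Y\|Qz\|^2\}.$$

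This uses $4d$ real variables, and $\|Pz\|^2$ is a sum of $2d$ squares of real linear forms $v_l(z)$. Let $F$ represent $X$. Replace each $Xv_l(z)^2$ by $F^h(v_l(z),\xi_l,\lambda)$, with new variables $\xi_l$. By (3.1) the minimum is unchanged, and the Hessian is positive definite at $\lambda^*$. At most $4d$ variables have been added. □

The construction is based on the function

$$V(X,Y)=\frac{XY-1}{X+Y}=\min_{z_1,z_2}\{Xz_1^2+Y(1-z_1)^2+(X+Y)z_2^2-2z_2\},\tag{3.3}$$

which vanishes on the hyperbola $XY=1$. Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ in each of $X$ and $Y$.

The next lemma shows that $\mathcal R_d$ contains an open set of quotients of such polynomials. It is a version of Kummert's realization theorem [15], and our use of Theorem 2.3 follows Grinshpan et al. [10]. We give the proof because we need the pencil to be definite at $(1,1)$.

LEMMA 3.2. *Let $\Phi(V)=c_0-\sum_{j=1}^d\omega_j/(V+\alpha_j)$, where $c_0\in\mathbb R$, $\omega_j>0$, and the $\alpha_j>0$ are distinct. Put*

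$$w_0=\prod_{j=1}^d\big(XY-1+\alpha_j(X+Y)\big),\qquad u_0=w_0\,\Phi(V(X,Y)).$$

*Then $u/w\in\mathcal R_d$ for all $(u,w)$ in an open neighborhood of $(u_0,w_0)$ in $\mathcal P_d\times\mathcal P_d$.*

*Proof.* The equation $\Phi=-i$ has $d$ roots $\rho_j$, all with $\operatorname{Im}\rho_j<0$, and

$$u_0+iw_0=(c_0+i)\prod_j\big(XY-1-\rho_j(X+Y)\big).$$

Each factor can be written as

$$\tfrac12(1+i\rho_j)(X+i)(Y+i)+\tfrac12(1-i\rho_j)(X-i)(Y-i),$$

and $|1+i\rho_j|>|1-i\rho_j|$. Hence, for $(u,w)=(u_0,w_0)$ and some $\kappa>0$,

$$|u+iw|\ge\kappa|X+i|^d|Y+i|^d\qquad(\operatorname{Im}X\ge0,\ \operatorname{Im}Y\ge0).\tag{3.4}$$

On this set every monomial of $\mathcal P_d$ has modulus at most $|X+i|^d|Y+i|^d$. So (3.4) holds, with a smaller $\kappa$, for all nearby $(u,w)$.

Substitute $X=\tau+\nu$ and $Y=\tau-\nu$, with $\nu$ real. By (3.4), the rational function $(u-iw)/(u+iw)$ of $\tau$ is bounded in the upper half-plane. It has modulus one on the real axis, so its modulus in the half-plane is at most one. Equivalently, $\operatorname{Im}(u/w)\ge0$ there.

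The part of total degree $2d$ of a polynomial in $\mathcal P_d$ is a multiple of $(\tau^2-\nu^2)^d$. Scale $(u,w)$ so that this multiple is $1$ for $w$, and let it be $c$ for $u$. Then $cw-u$ has total degree less than $2d$, and

$$c-\frac uw=\sum_{k\ge0}m_k(\nu)\tau^{-k-1},$$

where $m_k$ is a polynomial of degree at most $k$. By (2.1), the $m_k(\nu)$ are the moments of a nonnegative measure. Hence $H(\nu)=(m_{i+j}(\nu))_{0\le i,j<2d}$ is positive semidefinite.

At $\nu=0$, the function $u_0/w_0$ has the $2d$ distinct poles $-\alpha_j\pm(\alpha_j^2+1)^{1/2}$, all less than $1$. For nearby $(u,w)$ there are still $2d$ distinct real poles less than $1$. In particular $H(0)$ is nonsingular. Write $H=U^*U$ as in Theorem 2.3.

Let $K(\nu)$ be the matrix of multiplication by $\tau$ modulo $w$, in the basis $1,\tau,\dots,\tau^{2d-1}$. Its entries are polynomials in $\nu$. The functional $\tau^k\mapsto m_k$ annihilates the multiples of $w$, so $HK=(m_{i+j+1})$ is symmetric. Therefore the rational matrix function

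$$T=UKU^{-1}$$

is Hermitian for all but finitely many real $\nu$.

The function $T$ has no poles in the upper half-plane and, by reflection, none in the lower one. Its eigenvalues are the roots of $w$, which are $O(1+|\nu|)$. Thus $\|T(\nu)\|=O(1+|\nu|)$ on the real axis. It follows that $T=T_0+\nu T_1$ with $T_0,T_1$ Hermitian.

Let $b$ be the first column of $U$. Since $\|b\|^2=m_0$ is constant on the real axis, $b$ is constant. Moreover $b^*T^kb$ is the top left entry of $HK^k$, which is $m_k$. Hence

$$u/w=c-b^*(\tau I-T_0-\nu T_1)^{-1}b.$$

Comparing terms of top degree in $\det(\tau I-T)=w$ gives $\det(\tau I-\nu T_1)=(\tau^2-\nu^2)^d$. So $P=(I-T_1)/2$ and $Q=(I+T_1)/2$ are complementary orthogonal projections of rank $d$, and $\tau I-\nu T_1=XP+YQ$. The eigenvalues of $T_0$ are less than $1$, so (3.2) holds with $A=-T_0$. □

We now replace the hyperbola by a curve that has high contact with it. The curve is given by two equations whose derivatives in $Y$ have opposite signs.

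LEMMA 3.3. *For every $d\ge1$ there are an analytic curve $\Gamma:Y=\gamma(X)$ through $(1,1)$, a function $R\in\mathcal R_d$, and functions $D,W,Z_+,Z_-,Z_0\in\mathcal R_{d+1}$ with the following properties.*

(i) *On $\Gamma$ we have $D=0$ and $1/X-Y+R=0$. At $(1,1)$ we have $\partial_YD>0$ and $\partial_YR<1$.*

(ii) *On $\Gamma$ we have $V\asymp(X-1)^{2d}$ and $W=1/(1+V)$.*

(iii) *On $\Gamma$ we have $Z_+-1\asymp(X-1)^{2d(d+1)}$, $Z_-=-Z_+$, and $Z_0=1/Z_+$.*

*Proof.* Put

$$h_0(V)=\prod_{j=1}^d(V+2j),\qquad h_1(V)=\prod_{j=0}^d(V+2j+1),$$

and let $w_0=(X+Y)^dh_0(V)$ and $w_1=(X+Y)^{d+1}h_1(V)$. By Lemma 3.2 we can fix $\varepsilon>0$ so that

$$R_0=\sum_{j=1}^d\frac V{V+2j}+\varepsilon\,\frac{(X-1)^d(1-Y)^d}{w_0}$$

belongs to $\mathcal R_d$. For small $\eta>0$ let $R=\eta R_0$ and $E=1/X-Y+R$. At $(1,1)$ the function $E$ vanishes, and both of its partial derivatives are $-1+O(\eta)$. Thus $E=0$ defines a curve $\Gamma$ with $\gamma'(1)<0$.

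Define

$$D=-\frac X{X+Y}\,\frac{h_0(V)}{h_1(V)}\,E=\frac{Vh_0(V)}{h_1(V)}-\eta\,\frac{Xw_0R_0}{w_1}.\tag{3.5}$$

The zeros $0,-2,\dots,-2d$ of $Vh_0/h_1$ interlace its poles $-1,-3,\dots,-2d-1$. So this function has the form required in Lemma 3.2, with $d+1$ poles. Also $Xw_0R_0\in\mathcal P_{d+1}$. Hence, for small $\eta$, we have $D=u_1/w_1$ with $(u_1,w_1)$ in the open set given by that lemma. Near $(1,1)$, $D$ is $E$ times a negative function. This proves (i).

On $\Gamma$ we have $V=\eta XR_0/(X+Y)$, that is,

$$V\Big(1-\frac{\eta X}{X+Y}\sum_{j=1}^d\frac1{V+2j}\Big)=\frac{\eta\varepsilon X(X-1)^d(1-Y)^d}{(X+Y)w_0}.$$

Since $1-Y\asymp X-1$, this gives $V\asymp(X-1)^{2d}$ for small $\eta$. Fix such an $\eta$.

The functions $g_1=(XY-1)^{d+1}$ and $g_2=w_1/(1+V)$ belong to $\mathcal P_{d+1}$. By openness, the following belong to $\mathcal R_{d+1}$ for small $\delta>0$:

$$W=\frac{u_1+\delta g_2}{\delta w_1},\qquad Z_\pm=\pm1+\frac{u_1\pm\delta g_1}{w_1},\qquad Z_0=1+\frac{u_1-\delta g_1}{w_1+\delta g_1}.$$

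On $\Gamma$ we have $u_1=0$, so that $Z_+=1+\delta V^{d+1}/h_1(V)$. Statements (ii) and (iii) follow. □

Iterating the lemma gains a factor of at least $d$ in the order of vanishing for each multiplier.

LEMMA 3.4. *Let $m\ge2$ and $d\ge1$. There are an even integer $p\ge\max(4,d^m)$, an analytic curve $\lambda(t)\in\mathbb R^m$ with $\lambda(0)=\lambda^*$ and $\lambda_1(t)=1+t$, and functions $\Psi,D_2,\dots,D_m$ with the following properties.*

(a) *The functions $\Psi-1/\lambda_1,D_2,\dots,D_m$ are representable, with total size at most $48dm$.*

(b) *We have $D_j(\lambda(t))=0$ and $\Psi(\lambda(t))\asymp t^p$.*

(c) *At $\lambda^*$ the vectors $e_1,\nabla D_2,\dots,\nabla D_m$ are linearly independent, and $\nabla\Psi=-\sum_j\beta_j\nabla D_j$ with all $\beta_j>0$.*

*Proof.* For $j=2,\dots,m$ we define the coordinate $\lambda_j(t)$ and two functions $D_j,E_j$ of $\lambda_1,\dots,\lambda_j$. Both functions will vanish on the curve and satisfy

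$$\partial_jE_j(\lambda^*)<0<\partial_jD_j(\lambda^*).\tag{3.6}$$

There are two kinds of steps.

*Step A.* The input is a pair $(X,\widetilde X)$ of functions of $\lambda_1,\dots,\lambda_{j-1}$. Here $X$ is as in Lemma 3.1, and $\widetilde X=1/X$ on the curve. Set

$$\lambda_j(t)=\gamma(X(\lambda(t))),\qquad D_j=D(X,\lambda_j),\qquad E_j=\widetilde X-\lambda_j+R(X,\lambda_j).$$

The required properties follow from Lemma 3.3(i). The step also supplies $W,Z_+,Z_-,Z_0$, evaluated at $(X,\lambda_j)$. If $X-1$ vanishes to order $a$ in $t$, then $Z_+-1\asymp t^{2d(d+1)a}$.

*Step B.* This follows a Step A and uses the functions supplied by it. Set

$$\lambda_j(t)=Z_+(\lambda(t)),\qquad D_j=\lambda_j+Z_-,\qquad E_j=Z_+-\lambda_j.$$

The required properties follow from Lemma 3.3(iii). The pair $(\lambda_j,Z_0)$ is a valid input for the next Step A.

We begin with Step A and the input $(\lambda_1,1/\lambda_1)$. If $m$ is odd, we perform Step A again, with the input $(1+V(\lambda_1,\lambda_2),W(\lambda_1,\lambda_2))$. By (3.3) and Lemma 3.3(ii) this input is valid, with $a=2d$. We then perform Steps B and A alternately until $j=m$. The last step is a Step A, and its function $Z_+$ satisfies $Z_+-1\asymp t^p$, where

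$$p=\begin{cases}(2d(d+1))^{m/2},&m\text{ even},\\ 2d\,(2d(d+1))^{(m-1)/2},&m\text{ odd}.\end{cases}$$

With this last $Z_+$, put

$$\Psi=E_2+\varepsilon_3E_3+\dots+\varepsilon_mE_m+\varepsilon_{m+1}(Z_+-1),\qquad\varepsilon_j>0.$$

Then (b) holds.

By Lemma 3.1, each function taken from Lemma 3.3 has size at most $8(d+1)\le16d$. Each pair $D_j,E_j$ uses at most three of them, and the last term of $\Psi$ uses one. The remaining terms are affine, except for $1/\lambda_1$ in $E_2$. This gives (a).

The independence in (c) follows from (3.6), because the system is triangular. It also follows that $\nabla D_2(\lambda^*),\dots,\nabla D_j(\lambda^*)$ span the vectors of $\mathbb R^j$ orthogonal to $(\lambda_1'(0),\dots,\lambda_j'(0))$. Thus $\nabla E_j(\lambda^*)$ is a combination of them, and by (3.6) the coefficient of $\nabla D_j$ is negative. Since $p>1$, the vector $\nabla Z_+(\lambda^*)$ is a combination of all the $\nabla D_j(\lambda^*)$. Choosing $\varepsilon_3,\dots,\varepsilon_{m+1}$ successively small enough gives (c). □

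## 4. Optimality conditions

We first prove the upper bound. A quadratic function on $\mathbb R^\ell$ is identified with its homogenization in the variables $z_0,\dots,z_\ell$.

LEMMA 4.1. *Give the constant, linear and quadratic coefficients of $j\le\ell+1$ quadratic functions on $\mathbb R^\ell$ the weights $2$, $1$ and $0$. Then every monomial of $\operatorname{Disc}$ has weight $2^j\binom\ell{j-1}$.*

*Proof.* An invertible linear change of variables preserves the zero set of the irreducible polynomial $\operatorname{Disc}$, so it multiplies $\operatorname{Disc}$ by a scalar. Applying this to $z_0\mapsto sz_0$ shows that all monomials have the same weight $w$, and that the scalar is $s^w$. By permuting the variables, each of them has the same $w$. Scaling all variables at once gives $(\ell+1)w=2j\cdot2^{j-1}\binom{\ell+1}j$, which is the assertion. □

In the next proof, minimizing over faces of a cube is an idea used for isolated zeros by Gwoździewicz [11] and Kollár [14]. The perturbation is in the manner of Canny [6]. Nonisolated solutions are handled by moving the cube along a truncated Taylor series.

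THEOREM 4.2. *Let $\varphi$ and $S$ be given by* (1.3), *with $S\ne\emptyset$, and let $N=N(n,k)$. For every compact $K\subset\Omega$ there is a constant $C$ such that*

$$\operatorname{dist}(x,S)^N\le C\varphi(x)\qquad\forall x\in K.\tag{4.1}$$

*Proof.* Suppose not. Then $\varphi/\operatorname{dist}(\cdot,S)^N$ tends to zero along a sequence in $K\setminus S$. We may assume that the sequence converges, and its limit $\bar x$ lies in $S$. Apply Theorem 2.1 at $(\bar x,0,0)$ to the semialgebraic set

$$\{(x,\rho,\theta):\ x\in\Omega,\ \rho=\operatorname{dist}(x,S)>0,\ \varphi(x)=\theta\rho^N\}.$$

We obtain an analytic arc $x(t)\in\Omega$, an integer $a\ge1$ and $\kappa>0$ such that, as $t\downarrow0$,

$$\operatorname{dist}(x(t),S)=\kappa t^a+O(t^{a+1}),\qquad\varphi(x(t))=o(t^{aN}).$$

Let $\tilde x(t)$ be the Taylor polynomial of $x(t)$ of degree $a$, and put

$$\Omega_t=\{x\in\Omega:\ \|x-\tilde x(t)\|_\infty\le\kappa t^a/(2\sqrt n)\}.$$

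For small $t>0$ this set contains $x(t)$ and does not meet $S$. Hence $\mu(t)=\min_{\Omega_t}\varphi$ satisfies

$$0<\mu(t)=o(t^{aN}).\tag{4.2}$$

We show that $\mu(t)$ satisfies a polynomial equation whose degree in $t$ is too small for (4.2).

Write $\Omega_t=\{x:Gx\le g(t)\}$, where $G$ is constant and $g$ is a polynomial of degree at most $a$. Let $J$ be a set of linearly independent rows of $G$, and let $\ell=n-|J|$. The affine space $G_Jx=g_J(t)$ has a parametrization $b_J(t)+M_Jz$, $z\in\mathbb R^\ell$. Here $M_J$ is constant and $b_J$ is a polynomial of degree at most $a$. If $J$ is empty, we take $b_J=0$.

Let $f_i^\varepsilon=f_i+\varepsilon h_i$, with quadratics $h_i$ to be chosen. For each $J$, each nonempty $I\subset\{1,\dots,k\}$ with $|I|\le\ell+1$, and each choice of signs $\sigma_i$, define

$$\Delta(\varepsilon,t,\mu)=\operatorname{Disc}\big(\sigma_if_i^\varepsilon(b_J(t)+M_Jz)-\mu:\ i\in I\big).$$

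There are finitely many such polynomials. For generic $h_i$, all the numbers $\operatorname{Disc}(\sigma_ih_i(b_J(0)+M_Jz):i\in I)$ are nonzero. They are the leading coefficients in $\varepsilon$ at $t=0$, so no $\Delta$ vanishes identically.

As functions of $z$, the arguments of $\operatorname{Disc}$ have constant, linear and quadratic coefficients of degrees at most $2a$, $a$ and $0$ in $t$. If $\ell\le n-1$, Lemma 4.1 gives $\deg_t\Delta\le aN$. If $\ell=n$, then $\Delta$ does not depend on $t$. Let $\Delta_0(t,\mu)\not\equiv0$ be the coefficient of the lowest power of $\varepsilon$ occurring in $\Delta$.

Fix a small $t>0$. Define $\varphi^\varepsilon$ from the $f_i^\varepsilon$ as in (1.3), and let $x_\varepsilon$ minimize it on $\Omega_t$, with value $\mu_\varepsilon$. Then $\mu_\varepsilon\to\mu(t)>0$ as $\varepsilon\to0$. So for small $\varepsilon$, at most one of $\pm f_i^\varepsilon$ is active in the maximum, for each $i$.

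Let $J$ be a maximal independent set of rows active at $x_\varepsilon$. Then $x_\varepsilon$ is a local minimizer of $\varphi^\varepsilon$ on the corresponding affine space. Hence zero is a convex combination of the gradients, with respect to $z$, of the active functions $\sigma_if_i^\varepsilon$. By Carathéodory's theorem, at most $\ell+1$ of them are needed. By Euler's identity, the homogenizations of the corresponding functions $\sigma_if_i^\varepsilon-\mu_\varepsilon$ also have dependent gradients at their common zero. Thus one of the polynomials $\Delta$ vanishes at $(\varepsilon,t,\mu_\varepsilon)$.

The same $\Delta$ occurs along a sequence $\varepsilon\to0$. Dividing by the lowest power of $\varepsilon$ and passing to the limit gives $\Delta_0(t,\mu(t))=0$. In turn, the same $\Delta_0$ occurs along a sequence $t\to0$. Write

$$\Delta_0=\mu^s\big(u(t)+\mu\,w(t,\mu)\big),\qquad u\not\equiv0,\quad\deg u\le aN.$$

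Along that sequence $|u(t)|=O(\mu(t))$. Therefore $t^{aN}=O(\mu(t))$, which contradicts (4.2). □

The exponent depends only on how many of the Hessians are independent.

COROLLARY 4.3. *Consider a consistent system of finitely many quadratic equations and inequalities whose Hessians span a space of dimension $k\ge1$. Then* (4.1) *holds with $N=N(n+k,k)$.*

*Proof.* Let $A_1,\dots,A_k$ be a basis of that space, and introduce the equations $s_j=x^TA_jx$. The original constraints define a polyhedron in $(x,s)$. If $x\in K$ has residual $\varepsilon$, then by Hoffman's bound [12] the corresponding point $(x,s)$ lies within $O(\varepsilon)$ of a point of this polyhedron. At that point the $k$ equations have residual $O(\varepsilon)$, and Theorem 4.2 applies. □

We return to (1.1). Call a Kuhn–Tucker point $x^*$ *regular* if the active constraints have linearly independent gradients and positive multipliers. At such a point the active constraints, taken as equations, define an analytic manifold. Let $g(u)$ be the restriction of $q-q(x^*)$ to it, in analytic coordinates centered at $x^*$. Let $g_r$ be the Taylor polynomial of $g$ of degree $r\ge2$. The *condition of order $r$* is

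$$g_r(u)\ge\kappa\|u\|^r\quad\text{for some }\kappa>0\text{ and all small }u.\tag{4.3}$$

For $r=2$ this is the standard second order sufficient condition. Since $g-g_r=O(\|u\|^{r+1})$, condition (4.3) is equivalent to the same condition on $g$. Hence it becomes weaker as $r$ increases.

THEOREM 4.4. *Let $x^*$ be feasible for* (1.1), *and let $N=N(n,m+1)$. Then $x^*$ is a strict local minimizer if and only if, for some $\kappa>0$,*

$$\max\{q(x)-q(x^*),c_1(x),\dots,c_m(x)\}\ge\kappa\|x-x^*\|^N\quad\text{for all }x\text{ near }x^*.\tag{4.4}$$

*A regular Kuhn–Tucker point is a strict local minimizer if and only if it satisfies the condition of order $N$.*

*Proof.* The point $x^*$ is a strict local minimizer exactly when it is an isolated solution of the $m+1$ inequalities $q\le q(x^*)$, $c_i\le0$. Theorem 4.2 then gives (4.4), and the converse is clear.

At a regular point, (4.4) implies (4.3) with $r=N$. Conversely, take local coordinates $(u,s)$ with $s_i=-c_i$ for the active $i$. At $x^*$ the derivative $\partial q/\partial s_i$ is the $i$th multiplier, so it is positive nearby. Thus $q-q(x^*)\ge g(u)+\kappa'\sum_is_i$ at nearby feasible points, with $\kappa'>0$. Hence (4.3) is sufficient, for any $r$. □

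For two constraints and $n\ge3$, the order in Theorem 4.4 is $4(n-1)(n-2)$. The next theorem shows that its rate of growth in $n$ cannot be improved, for any $m\ge2$.

THEOREM 4.5. *Let $m\ge2$ and $n\ge50m$. There are a problem* (1.1) *with strictly convex $c_1,\dots,c_m$, a strict local minimizer $x^*$, and an even integer $p\ge(n/100m)^m$ with the following properties.*

(i) *All constraints are active at $x^*$, the point is regular, and the Hessian of the Lagrangian has exactly one negative eigenvalue.*

(ii) *There is an analytic arc $x(t)$ with $x(0)=x^*$ and $x'(0)\ne0$, on which all $c_i$ vanish and $q(x(t))-q(x^*)=O(t^p)$.*

*In particular,* (1.2) *and* (4.3) *fail for every $r<p$.*

*Proof.* Apply Lemma 3.4 with $d=\lfloor n/(50m)\rfloor\ge n/(100m)$. Let $F_1(z_1,\lambda)$ represent $\Psi-1/\lambda_1$, and let $F_j(z_j,\lambda)$ represent $D_j$ for $j\ge2$. Take the variables

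$$x=(y,v_2,\dots,v_m,z_1,\dots,z_m),$$

where $y$ and the $v_j$ are scalars. Their number is at most $48dm+m\le n$. By adding squares of new variables to $F_1$, we make it equal to $n$.

With $v_1=1$, define

$$L(x,\lambda)=2v_1y-\lambda_1y^2+\sum_{j=1}^mF_j^h(v_j,z_j,\lambda).$$

This function is quadratic in $x$ and affine in $\lambda$. By (3.1),

$$L=v_1^2\Psi(\lambda)-\lambda_1\Big(y-\frac{v_1}{\lambda_1}\Big)^2+\sum_{j=2}^mv_j^2D_j(\lambda)+\sum_{j=1}^m\|z_j-v_j\zeta_j(\lambda)\|^2_{B_j(\lambda)}.\tag{4.5}$$

Let $G(x)=\nabla_\lambda L$, which does not depend on $\lambda$. If $z_j=v_j\zeta_j(\lambda)$ for all $j$, differentiating (4.5) gives

$$G(x)=\nabla\Psi(\lambda)+(\lambda_1^{-2}-y^2)e_1+\sum_{j=2}^mv_j^2\nabla D_j(\lambda).\tag{4.6}$$

Define $x^*$ by $y=1$, $v_j=\sqrt{\beta_j}$ for $j\ge2$, and $z_j=v_j\zeta_j(\lambda^*)$ for all $j$. Then $L(x^*,\lambda^*)=0$, $\nabla_xL(x^*,\lambda^*)=0$, and $G(x^*)=0$. We establish three properties of $L$ and then choose the objective and constraints.

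*Isolation.* Fix a neighborhood $\Sigma$ of $\lambda^*$. We claim that if $x$ is close enough to $x^*$ and $L(x,\lambda)\le0$ for all $\lambda\in\Sigma$, then $x=x^*$.

Take $\lambda=\lambda(t)$ with $1+t=1/y$. The second and third terms of (4.5) vanish. Since $\Psi(\lambda(t))\asymp t^p$ and $p$ is even, we obtain $t=0$, $z_j=v_j\zeta_j(\lambda^*)$, and $L(x,\lambda^*)=0$. The affine function $L(x,\cdot)$ thus has a local maximum at $\lambda^*$, so $G(x)=0$. By (4.6) and Lemma 3.4(c), $v_j^2=\beta_j$. Hence $x=x^*$.

*Independence.* The Jacobian of $G$ at $x^*$ has rank $m$. Indeed, differentiating (4.6) with $\lambda=\lambda^*$ with respect to $y$ and the $v_j$ shows that its range contains $e_1$ and all $\nabla D_j(\lambda^*)$.

*Flatness.* By Lemma 3.4(c), the linear system

$$\nabla\Psi(\lambda(t))+a\,e_1+\sum_{j=2}^mb_j\nabla D_j(\lambda(t))=0$$

has an analytic solution with $a(0)=0$ and $b_j(0)=\beta_j$. Taking the inner product with $\lambda'(t)$ gives $a=-\frac d{dt}\Psi(\lambda(t))=O(t^{p-1})$. Define $\hat x(t)$ by

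$$y=(\lambda_1^{-2}-a)^{1/2},\qquad v_j=b_j^{1/2}\ \ (j\ge2),\qquad z_j=v_j\zeta_j(\lambda(t)).$$

Then $y=1/(1+t)+O(t^{p-1})$, so $\hat x(0)=x^*$ and $\hat x'(0)\ne0$. By (4.6), $G(\hat x(t))=0$. Hence, by (4.5), for every $\lambda\in\mathbb R^m$,

$$L(\hat x(t),\lambda)=L(\hat x(t),\lambda(t))=O(t^p)+O(t^{2p-2})=O(t^p).\tag{4.7}$$

*Choice of the ellipsoids.* Now regard $v_1$ as a variable. Then $L(\cdot,\lambda)$ is a quadratic form in $\xi=(v_1,x)\in\mathbb R^{n+1}$, and (4.5) remains valid. Put $\xi^*=(1,x^*)$.

At $\lambda(t)$ with small $t\ne0$ we have $\Psi>0$ and $D_j=0$, and the $\nabla D_j$ are independent. So there is a nearby $\bar\lambda$ with $\bar\lambda_1\ne1$ at which $\Psi$ and all $D_j$ are positive. Let $\pi(\xi)=y-v_1/\bar\lambda_1$. By (4.5), $L(\cdot,\bar\lambda)$ is positive definite on $\ker\pi$. Also $\pi(\xi^*)\ne0$.

Choose $\mu^1,\dots,\mu^m$ so close to $\bar\lambda$ that each $L(\cdot,\mu^i)$ is positive definite on $\ker\pi$, and so that the vectors $\mu^i-\lambda^*$ are linearly independent. Put $\mu^0=(m+1)\lambda^*-\sum_{i\ge1}\mu^i$. The simplex $\Sigma$ with vertices $\mu^0,\dots,\mu^m$ has $\lambda^*$ in its interior. On the $n$-dimensional affine space $\pi(\xi)=\pi(\xi^*)$, define

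$$q=L(\cdot,\mu^0),\qquad c_i=L(\cdot,\mu^i)\quad(i=1,\dots,m).$$

The $c_i$ are strictly convex, and all these functions vanish at $\xi^*$.

Near $\xi^*$, central projection from this affine space to the space $v_1=1$ is an analytic diffeomorphism. It multiplies all quadratic forms by the same positive function. So the three properties above carry over.

At a feasible point with $q\le0$, we have $L\le0$ for all $\lambda\in\Sigma$. By the isolation property, $\xi^*$ is a strict local minimizer.

On $v_1=1$, the gradient of $L(\cdot,\mu^i)$ at $x^*$ is $G'(x^*)^T(\mu^i-\lambda^*)$. So the constraint gradients are independent. Since $q+\sum_ic_i=(m+1)L(\cdot,\lambda^*)$, all multipliers equal one. By (4.5), the form $L(\cdot,\lambda^*)$ has exactly one negative eigenvalue and has $\xi^*$ in its kernel. Its restriction to the complementary subspace $\ker\pi$ therefore has exactly one negative eigenvalue. This proves (i), with $\xi^*$ as the minimizer.

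By (4.7), $q$ and the $c_i$ are $O(t^p)$ on the image of the arc $\hat x(t)$. Use the $c_i$ as part of a system of analytic coordinates, and set these coordinates of the arc to zero. This moves the arc by $O(t^p)$ and gives (ii). □

COROLLARY 4.6. *The bounds* (1.5) *hold. For fixed $k\ge3$, the infimum of the exponents for which* (4.1) *holds for all consistent systems of $k$ quadratic inequalities in $\mathbb R^n$ is $\Theta(n^{k-1})$.*

*Proof.* For $1\le i\le m\le n$ we have $2^i\binom{n-1}i\le(6n/i)^i\le(6n/m)^m$. So (1.5) follows from Theorems 4.4 and 4.5. For the second assertion, Theorem 4.2 gives the upper bound. The lower bound is given by the system $q\le q(x^*)$, $c_i\le0$ of Theorem 4.5, with $m=k-1$. □

## 5. Discussion

The sufficient conditions (4.3) become necessary for strict local optimality at an order that is polynomial in $n$ when $m$ is fixed. For $m\ge2$ that order is $\Theta(n^m)$ in the worst case. In the examples of Theorem 4.5, a feasible point with objective gap $O(\varepsilon)$ can lie at distance $\varepsilon^{1/p}$ from the minimizer.

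No other test based only on the Taylor coefficients of $g$ of degree less than $p$ can establish minimality in these examples. Let $u_1$ be a coordinate with nonzero derivative along the arc. Then $g-Mu_1^p$ has the same coefficients of those degrees, but for large $M$ it has no local minimum at zero.

Some questions remain. Our minimizers are shown only to be local, although adding inactive bounds on the variables makes them global. We have not determined the worst order at global minimizers when linear constraints are excluded. We make no claim that (1.4) is sharp for $k=2$, and the constants in (1.5) have not been optimized. It would also be useful to know whether the exponent in the Łojasiewicz gradient inequality obeys the same upper bound, since it governs the convergence rates of descent methods.
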